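# High Dimensional Entropy Estimation and Learning with a Dimension-Free Number of MAP Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that the entropy of a perturb-max model can be computed, and not only bounded, with a number of maximum a-posteriori (MAP) computations that does not grow with the dimension. For an arbitrary potential function on $n\ge\epsilon^{-2}$ variables with bounded label sets, the entropy can be estimated within $\epsilon n$ using $\tilde O(\epsilon^{-3})$ MAP calls under Gumbel perturbations and $\tilde O(\epsilon^{-2})$ calls under Gaussian perturbations. The second bound is optimal up to logarithmic factors. Constant additive error costs polynomially many calls. The algorithm recovers the perturbation from the assignment that it produced, by running a structured perceptron with noise. For graphical models with bounded degrees and weights, the same procedure evaluates the log-likelihood of any assignment. It also performs maximum likelihood learning within $\epsilon n$, for any data distribution, from $O(\epsilon^{-2})$ examples and $\tilde O(\epsilon^{-5})$ MAP calls.

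## I. Introduction

For many high dimensional models, finding the best assignment is much easier than reasoning about all assignments. Attractive Ising models with arbitrary local fields are optimized by one graph cut. Approximating their partition functions is equivalent to counting bipartite independent sets [2], for which a recent algorithm takes time $\exp(\tilde O(n^{1/3}))$ [3]. The vertices of a 0/1 polytope are optimized by linear programming, yet approximating their number is NP-hard [4]. A MAP solver therefore does not in general give access to the entropy of a Gibbs distribution.

Perturb-max models build a distribution directly from the solver [1], [5], [6]. One adds independent noise to the local potentials and returns the maximizer, so an exact sample costs one MAP call. In exchange, the probability of an assignment is the measure of a polyhedron that may have exponentially many facets.

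The literature has responded with substitutes for entropy and likelihood. Entropy is replaced by an upper bound [1], [7]. Likelihood is replaced by moment matching or a related surrogate [5], [8]–[10], or by a bound on prediction loss [11]. Other works sample or optimize inside the polyhedron within an EM procedure [6], [12]. Hazan, Orabona, Sarwate, Maji and Jaakkola [1] evaluate the true entropy only on a $4\times4$ grid. They point out that perturb-max bounds lack a tightening scheme, and they pose high dimensional learning as an open direction.

A MAP call tests membership in the polyhedron, so its measure can be approximated by general algorithms for log-concave integration [13], [14]. The guarantees of these algorithms grow polynomially with the dimension, even for a single assignment. The appeal of the perturb-max approach is that the number of MAP calls should not depend on the size of the model.

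In this work we show that entropy, likelihood and learning all meet this standard. Theorem 1 estimates the entropy per variable to any accuracy, with no assumption on the potential function. Theorem 2 shows that its cost is optimal for Gaussian perturbations, up to logarithms. Theorem 3 and Corollary 2 give maximum likelihood learning and likelihood evaluation for sparse models. These include the attractive grid models of [1], where each call is a graph cut. All results concern perturb-max distributions. We do not obtain a sampler for the Gibbs distribution.

Section II gives the setting. Section III contains the two main lemmas. The first shows that nearly optimal assignments are few on average, and its proof uses the margin-rescaled hinge loss of structured SVMs [15]. The second analyzes a structured perceptron [16] with noise, by combining a margin argument with the convex analysis of Langevin algorithms due to Durmus, Majewski and Miasojedow [17]. Section IV turns these lemmas into an entropy estimator, using the I-MMSE identity [18] and multilevel Monte Carlo [19]. Ge, Lee and Lu [20] previously used multilevel Langevin methods to integrate smooth log-concave functions. Section V treats likelihood and learning.

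## II. Perturb-max models and their entropy

### A. Models and MAP calls

Let $\mathcal X=\mathcal X_1\times\cdots\times\mathcal X_n$ with $2\le|\mathcal X_i|\le k$, and put $m=\sum_i|\mathcal X_i|\le kn$. A potential function is a map $\theta:\mathcal X\to\mathbb R\cup\{-\infty\}$ that is finite on a nonempty set $\mathrm{Dom}(\theta)$.

We encode $x$ by the vector $e_x\in\{0,1\}^m$ with ones at the coordinates $(i,x_i)$. For the Hamming distance $d$,
$$\|e_x-e_{x'}\|^2=2d(x,x'),\qquad \langle e_x,e_x-e_{x'}\rangle=d(x,x').\tag{1}$$
The coordinates $(i,\cdot)$ form *block* $i$. A *MAP call* takes $z\in\mathbb R^m$ and returns
$$x^z=\operatorname*{argmax}_x\,\{\theta(x)+\langle z,e_x\rangle\},$$
with ties broken by a fixed rule. It changes only the local potentials.

Let $\gamma\in\mathbb R^m$ have independent coordinates with density $e^{-Q}$, and write $\rho$ for its joint density. The perturb-max model is
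$$p(x)=\mathbb P(x^\gamma=x).$$
We consider two kinds of noise, each with a lower bound $\lambda$ on $Q''$:

- Gumbel noise has $Q(s)=s+e^{-s}$ and $\lambda=0$. Centering it, as in [1], does not change $p$.
- Gaussian noise has $Q(s)=\frac12s^2+\frac12\log2\pi$ and $\lambda=1$.

Perturbations of overlapping subsets of variables are included. One treats each subset as a variable and gives inconsistent assignments potential $-\infty$.

Throughout, $C$ denotes a constant depending only on $k$, which may change from line to line. The notation $\tilde O$ hides such constants and powers of $\log(1/\epsilon)$. We work in exact real arithmetic and count MAP calls. Each call is accompanied by $O(m)$ arithmetic operations and scalar random draws.

### B. The entropy and its upper bound

The entropy is $H(p)=-\sum_xp(x)\log p(x)$. For Gumbel noise, Theorem 4 of [1] states that
$$H(p)\le U(p):=\mathbb E\langle\gamma-\mathbb E\gamma,\,e_{x^\gamma}\rangle .$$
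The gap can be linear in $n$. Take $n/2$ pairs of binary variables, with equality enforced within each pair and no other potential. Then $H(p)=\frac n2\log2$. With $\zeta_1,\zeta_2$ independent and logistic, each pair contributes $\mathbb E(\zeta_1+\zeta_2)_+=\mathbb E\log(1+e^{\zeta_1})=1$ to the bound, so $U(p)=n/2$.

Samples from $p$ alone cannot close this gap. Every distribution on $\mathcal X$ is a perturb-max model for some $\theta$, by the existence theorem for semi-discrete optimal transport [21]. It takes exponentially many samples to distinguish the uniform distribution on $\mathcal X$ from that on a random subset of size about $\sqrt{|\mathcal X|}$. Our algorithm chooses its perturbations adaptively.

### C. Background

Let $S$ denote differential entropy and $W$ the quadratic Wasserstein distance, both applied to the laws of random vectors. We use three published results.

**Fact 1** (Heat flow [17, Lemma 5]). *Let $z$ and $v$ have finite second moments, with $S(v)$ finite. Let $u=z+\sqrt{2h}\,\xi$, where $\xi$ is an independent standard Gaussian vector. Then*
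$$W^2(u,v)\le W^2(z,v)+2h\,(S(u)-S(v)).$$

**Fact 2** (Poincaré inequality [22]). *Suppose that $v$ has density proportional to $e^{-F}$ on a convex set, with $\nabla^2F\succeq\kappa I$ and $\kappa>0$. Then $\operatorname{Var}f(v)\le\kappa^{-1}\mathbb E\|\nabla f(v)\|^2$ for smooth $f$. In particular, $\operatorname{Cov}(v)\preceq I/\kappa$.*

**Fact 3** (I-MMSE identity [18]). *Let $v$ have a finite second moment, and let $y_t=v+\xi/\sqrt t$ with $\xi$ an independent standard Gaussian vector. Then*
$$I(v;y_T)=\frac12\int_0^T\mathbb E\|v-\mathbb E[v\mid y_t]\|^2\,dt .$$

## III. Recovering the perturbation from an assignment

For $x\in\mathrm{Dom}(\theta)$, define the gap
$$g_x(z)=\max_{x'}\{\theta(x')+\langle z,e_{x'}\rangle\}-\theta(x)-\langle z,e_x\rangle .$$
This function is nonnegative, convex and $\sqrt{2n}$-Lipschitz. One MAP call returns its subgradient $e_{x^z}-e_x$. The *cell* $K_x=\{z:g_x(z)=0\}$ is a polyhedron with nonempty interior, and $p(x)=\int_{K_x}\rho$.

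Given $x^\gamma=x$, the perturbation has density proportional to $\rho$ on $K_x$. We want to sample from such laws without ever projecting onto $K_x$.

### A. Counting nearly optimal assignments

We replace the indicator of $K_x$ by $e^{-\beta g_x}$. We also soften the left tail of the Gumbel density, where $Q''$ is unbounded.

Fix an accuracy $0<\eta\le1/2$ and put $L=2+\log(1/\eta)$. For Gaussian noise let $\tilde Q=Q$. For Gumbel noise let $\tilde Q=Q$ on $[-\log L,\infty)$, and continue it to the left by its second order Taylor polynomial at $-\log L$. In both cases
$$0\le\tilde Q\le Q,\qquad|\tilde Q'|\le|Q'|,\qquad\lambda\le\tilde Q''\le L,\qquad\int e^{-\tilde Q}\le1+\eta .\tag{2}$$
For the last inequality, convexity bounds the mass of the modified tail by $Le^{-L}/(L-1)\le\eta$. Let $\tilde\rho(z)=\prod_{a=1}^me^{-\tilde Q(z_a)}$ and define
$$p_\beta(x)=\int e^{-\beta g_x(z)}\tilde\rho(z)\,dz .$$
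An individual $p_\beta(x)$ can be exponentially larger than $p(x)$. The total, however, is small for every potential function.

**Lemma 1.** *If $\beta\ge L/\eta$, then*
$$p(x)\le p_\beta(x)\le\int\tilde\rho(z-\eta e_x)\,e^{-\beta\eta\,d(x,x^z)}\,dz\tag{3}$$
*for all $x\in\mathrm{Dom}(\theta)$, and*
$$\sum_{x\in\mathrm{Dom}(\theta)}p_\beta(x)\le e^{4k\eta n}.\tag{4}$$

*Proof:* The first inequality holds because $\tilde\rho\ge\rho$. Using $x^z$ as a candidate in the definition of the gap, and then (1), gives
$$g_x(z-\eta e_x)\ge g_x(z)+\eta\,d(x,x^z)\ge\eta\,d(x,x^z).$$
A translation of the integration variable proves (3).

Since $e^{-\beta\eta}\le\eta$, we have $\sum_xe^{-\beta\eta d(x,x^z)}\le(1+k\eta)^n$ for each $z$. Hence
$$\sum_xp_\beta(x)\le(1+k\eta)^n\int\max_{x\in\mathcal X}\tilde\rho(z-\eta e_x)\,dz .$$
The last integral factors over blocks. Within a block, the maximum of the shifted densities is at most the unshifted density plus the sum of their absolute differences from it. The function $e^{-\tilde Q}$ is unimodal and at most $1$, so a shift by $\eta$ changes it by at most $2\eta$ in $L^1$. Each block therefore contributes at most $(1+\eta)^k(1+2k\eta)$, which gives (4). ∎

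### B. A noisy perceptron

Let $V:\mathbb R^m\to\mathbb R$ satisfy $\kappa I\preceq\nabla^2V\preceq\Lambda I$, where $\kappa\ge0$, and let $e^{-V}$ be integrable.

---

**Algorithm 1** Noisy perceptron

**Require:** An assignment $x$, the function $V$, a starting point $z_0$, parameters $\beta,h,N$, and a MAP solver for $\theta$.

For $j=0,\dots,N-1$:

1. Set $u_j=z_j+\sqrt{2h}\,\xi_j$, with a fresh standard Gaussian vector $\xi_j$.
2. Call the solver to obtain $\hat x_j=x^{u_j}$.
3. Set $z_{j+1}=u_j-h\nabla V(u_j)+h\beta\,(e_x-e_{\hat x_j})$.

---

This is a subgradient Langevin algorithm for $V+\beta g_x$. Its usual analysis has a discretization error of order $h\beta^2n$. We reduce this to order $h\beta n$ by comparing the iterates with a random point that satisfies the constraints with a margin. For use in learning, the comparison point may come from a different potential function.

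**Lemma 2.** *Let $\theta'$ be a potential function with the same domain as $\theta$. Let $\gamma^*$ be a random point of the cell of $x$ under $\theta'$, with finite entropy and second moment. Assume $h\le1/(8\Lambda)$, and put*
$$r=2h\beta,\qquad\gamma^\circ=\gamma^*+re_x,\qquad a_j=W^2(z_j,\gamma^\circ),\qquad b_j=W^2(u_j,\gamma^\circ).$$
*Let $D_j=(\theta'-\theta)(\hat x_j)-(\theta'-\theta)(x)$ and $G^2=\mathbb E\|\nabla V(\gamma^*)\|^2$. Then*
$$a_{j+1}+\frac{\kappa h}2\,b_j+2h\beta\,\mathbb ED_j\le a_j+2h\,(R+\mathcal E),\tag{5}$$
*where*
$$R=\log\int e^{-V-\beta g_x}+\mathbb EV(\gamma^*)-S(\gamma^*),\qquad\mathcal E=r\sqrt n\,G+\Lambda r^2n+4hG^2 .$$

*Proof:* Couple $u=u_j$ and $\gamma^\circ$ optimally. Write $s=e_{\hat x_j}-e_x$ and $d=d(x,\hat x_j)$. By (1),
$$\|z_{j+1}-\gamma^\circ\|^2\le\|u-\gamma^\circ\|^2-2h\langle\nabla V(u)+\beta s,\,u-\gamma^\circ\rangle+2h^2\|\nabla V(u)\|^2+4h^2\beta^2d.\tag{6}$$

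We have $\langle s,u\rangle=g_x(u)+\theta(x)-\theta(\hat x_j)$. Since $x$ is optimal for $\theta'$ perturbed by $\gamma^*$, we also have $\langle s,\gamma^*\rangle\le\theta'(x)-\theta'(\hat x_j)$. Together with (1), these give
$$\langle s,u-\gamma^\circ\rangle\ge g_x(u)+D_j+rd .$$
The term $rd$ contributes $-2h\beta rd=-4h^2\beta^2d$ to (6) and cancels its last term.

Put $\Gamma=\|\nabla V(u)-\nabla V(\gamma^\circ)\|^2$. The Bregman divergence of $V$ between the two points is at least $\frac\kappa2\|u-\gamma^\circ\|^2$. By convexity and smoothness it is also at least $\Gamma/(2\Lambda)$. Averaging the two bounds,
$$\langle\nabla V(u),u-\gamma^\circ\rangle\ge V(u)-V(\gamma^\circ)+\frac\kappa4\|u-\gamma^\circ\|^2+\frac{\Gamma}{4\Lambda}.$$
Moreover, $2h^2\|\nabla V(u)\|^2\le4h^2\|\nabla V(\gamma^\circ)\|^2+4h^2\Gamma$. The total coefficient of $\Gamma$ in (6) is $4h^2-h/(2\Lambda)\le0$. Taking expectations,
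$$a_{j+1}\le\Big(1-\frac{\kappa h}2\Big)b_j-2h\,\mathbb E\big[V(u)+\beta g_x(u)+\beta D_j-V(\gamma^\circ)\big]+4h^2\,\mathbb E\|\nabla V(\gamma^\circ)\|^2 .$$

Fact 1 gives $b_j\le a_j+2h(S(u)-S(\gamma^*))$. Nonnegativity of relative entropy gives
$$S(u)-\mathbb E[V(u)+\beta g_x(u)]\le\log\int e^{-V-\beta g_x}.$$
Finally, smoothness gives
$$\mathbb EV(\gamma^\circ)\le\mathbb EV(\gamma^*)+r\sqrt n\,G+\tfrac12\Lambda r^2n,\qquad\mathbb E\|\nabla V(\gamma^\circ)\|^2\le2G^2+2\Lambda^2r^2n .$$
Substituting these bounds and using $4h\Lambda\le1/2$ proves (5). ∎

## IV. Estimating the entropy

### A. Entropy as a denoising gain

Draw $\gamma$, set $x=x^\gamma$, and observe $y_t=\gamma+\xi/\sqrt t$ with independent standard Gaussian noise. Knowing $x$ helps to recover $\gamma$ from $y_t$, and the total amount of help is the entropy of $x$. Define
$$M(t)=\mathbb E\|\gamma-\mathbb E[\gamma\mid x,y_t]\|^2 .$$
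Let $J(t)$ be the mutual information between one coordinate of $\gamma$ and the same coordinate of $y_t$. It does not depend on the model. It equals $\frac12\log(1+t)$ for Gaussian noise, and can be computed once by quadrature for Gumbel noise.

**Lemma 3.** *Let $T=L^2/\eta^4$ and*
$$H_\eta=mJ(T)-\frac12\int_\eta^TM(t)\,dt .$$
*Then $-\eta m\le H(p)-H_\eta\le C\eta n$.*

*Proof:* Since $x$ is a function of $\gamma$, we have $I(x;y_T)=I(\gamma;y_T)-I(\gamma;y_T\mid x)$. Applying Fact 3 conditionally on $x$ gives
$$H(p)=H(x\mid y_T)+mJ(T)-\frac12\int_0^TM(t)\,dt .$$
Both kinds of noise have variance less than $2$, so $0\le M(t)\le2m$. It remains to show that $H(x\mid y_T)\le C\eta n$.

Draw $\gamma'$ from the law of $\gamma$ given $y_T$, conditionally independently of $\gamma$. Then $\gamma'$ has density $\rho$ and $\mathbb E\|\gamma-\gamma'\|\le2\sqrt{m/T}$. Take $\beta=L/\eta$, and predict $x$ from $\gamma'$ with probabilities proportional to $e^{-\beta g_x(\gamma')}$. Data processing and the cross-entropy bound give
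$$H(x\mid y_T)\le H(x\mid\gamma')\le\beta\,\mathbb Eg_x(\gamma')+\mathbb E\log\sum_{x'\in\mathrm{Dom}(\theta)}e^{-\beta g_{x'}(\gamma')}.$$
Since $g_x(\gamma)=0$, the first term is at most $2\beta\sqrt{2nm/T}\le C\eta n$. The second is at most $4k\eta n$ by Jensen's inequality and (4). ∎

### B. Denoising with MAP calls

Fix $t>0$ and write $y=y_t$. Given $(x,y)$, run Algorithm 1 twice, independently, with
$$V(z)=\sum_{a=1}^m\tilde Q(z_a)+\frac t2\|z-y\|^2,\qquad z_0=y,\qquad\kappa=\lambda+t,\qquad\Lambda=L+t,$$
$$\beta=\frac L\eta,\qquad h=\frac{\eta}{8\beta(1+t)},\qquad N=\Big\lceil\frac4{\kappa h}\log\frac{\kappa}{t\eta}\Big\rceil .\tag{7}$$
Let $z,z'$ be the two final iterates, and let $\mu=\mathbb E[\gamma\mid x,y]$. Define
$$Y_\eta=\kappa\,\langle\gamma-z,\gamma-z'\rangle,\qquad Y=\kappa\,\|\gamma-\mu\|^2 .$$
The variable $Y$ has mean $\kappa M(t)$. We can compute $Y_\eta$ because we drew $\gamma$ ourselves. Using the true $\gamma$ in this way makes the bias quadratic in the error of the sampler.

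**Lemma 4.** *For every $t>0$,*
$$0\le\mathbb E[Y_\eta-Y]\le C\eta n,\qquad\|Y_\eta-Y\|_{L^2}\le C(\eta n+\sqrt n),\qquad\|Y\|_{L^2}\le Cn .$$

*Proof:* Given $(x,y)$, the law $\pi$ of $\gamma$ has density $\rho(\cdot)e^{-t\|\cdot-y\|^2/2}/Z_0(x,y)$ on $K_x$, where $Z_0$ is the normalizing constant. Let $\omega=\omega(x,y)$ be $\kappa$ times the squared Wasserstein distance between $\pi$ and the conditional law of $z$. We first prove
$$\mathbb E\omega\le C\eta n,\qquad\|\omega\|_{L^2}\le C(\eta n+1).\tag{8}$$

The parameters satisfy $h\Lambda\le1/8$ and $r=\eta/(4(1+t))$. Apply Lemma 2 conditionally on $(x,y)$, with $\theta'=\theta$ and $\gamma^*\sim\pi$. Since $\tilde Q\le Q$, we have $S(\gamma^*)\ge\log Z_0+\mathbb EV(\gamma^*)$. Therefore
$$R\le\bar R:=\log\frac{\int e^{-V-\beta g_x}}{Z_0},\qquad\text{and}\qquad\bar R\ge0 .$$
The joint density of $(x,y)$ is $(t/2\pi)^{m/2}Z_0(x,y)$. Integrating over $y$ and summing over $x$ gives
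$$\mathbb Ee^{\bar R}=\sum_xp_\beta(x)\le e^{4k\eta n}.$$
Jensen's inequality gives $\mathbb E\bar R\le4k\eta n$. Markov's inequality gives $\mathbb P(\bar R>4k\eta n+s)\le e^{-s}$, so $\|\bar R\|_{L^2}\le4k\eta n+\sqrt2$.

Unconditionally, $(\gamma^*,y)$ has the law of $(\gamma,y)$. The coordinates of $\nabla V(\gamma)$ are $\tilde Q'(\gamma_a)-\sqrt t\,\xi_a$, and $Q'(\gamma_a)$ has a finite fourth moment. By (2) and conditional Jensen,
$$\|G^2\|_{L^2}\le C(1+t)n,\qquad\|a_0\|_{L^2}\le Cn/t+2r^2n .$$
Since $L\eta$ is bounded, it follows that $\|\mathcal E\|_{L^2}\le C\eta n$.

The triangle inequality gives $a_j\le2b_j+4hm$. Thus (5) implies
$$a_{j+1}\le\Big(1-\frac{\kappa h}4\Big)a_j+2h(\bar R+\mathcal E)+\kappa h^2m .$$
Iterating, and using the choice of $N$,
$$\omega\le2\kappa a_N+2\kappa r^2n\le2t\eta\,a_0+16(\bar R+\mathcal E)+8\kappa hm+2\kappa r^2n .$$
This proves (8).

Now condition on $(x,y)$. The vectors $\gamma,z,z'$ are independent, and
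$$\frac{Y_\eta-Y}{\kappa}=-\langle\gamma-\mu,z-\mu\rangle-\langle\gamma-\mu,z'-\mu\rangle+\langle z-\mu,z'-\mu\rangle .\tag{9}$$
The conditional mean of $Y_\eta-Y$ is $\kappa\|\mathbb E[z\mid x,y]-\mu\|^2$, which lies in $[0,\omega]$. This gives the first claim.

Use independent optimal couplings to write $z-\mu=c+e$ and $z'-\mu=c'+e'$. Here $c,c'$ have the law of $\gamma-\mu$, and $e,e'$ have second moment $\omega/\kappa$. The last term of (9) equals
$$\langle c,z'-\mu\rangle+\langle e,c'\rangle+\langle e,e'\rangle .$$
By Fact 2, the vectors $\gamma-\mu$, $c$ and $c'$ are centered with covariance at most $I/\kappa$. Every resulting term except $\langle e,e'\rangle$ pairs one of them with an independent vector of second moment at most $2(m+\omega)/\kappa$. Such a term has second moment at most $2(m+\omega)/\kappa^2$. The term $\langle e,e'\rangle$ has second moment at most $\omega^2/\kappa^2$. Hence
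$$\mathbb E[(Y_\eta-Y)^2\mid x,y]\le C(m+\omega+\omega^2),$$
and (8) gives the second claim.

Finally, Fact 2 shows that $Y$ has conditional mean at most $m$ and conditional variance at most $4m$. ∎

### C. The number of MAP calls

**Theorem 1** (Entropy from MAP calls). *For every $0<\epsilon\le1/2$, there is a randomized algorithm that accesses an arbitrary potential function only through MAP calls and returns $\hat H$ with*
$$\mathbb E\big(\hat H-H(p)\big)^2\le\epsilon^2n^2 .$$
*If $n\ge\epsilon^{-2}$, it makes $\tilde O(\epsilon^{-2})$ calls under Gaussian perturbations and $\tilde O(\epsilon^{-3})$ calls under Gumbel perturbations. For smaller $n$, these bounds are multiplied by $1/(n\epsilon^2)$.*

*Proof:* Let $K\ge1$ be an integer, and apply Lemma 3 with $\eta_*=2^{-K}$. Draw $t\in[\eta_*,T]$ with density $1/(A(\lambda+t))$. The normalizing constant satisfies $A\le CK$. With this random $t$,
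$$H_{\eta_*}=mJ(T)-\frac A2\,\mathbb EY .$$

Put $Y^{(0)}=0$ and $Y^{(l)}=Y_{2^{-l}}$ for $1\le l\le K$. A sample at level $l$ is $Y^{(l)}-Y^{(l-1)}$, with both terms computed from the same $(t,\gamma,y)$. By Lemma 4, its second moment is at most $Cn^2(4^{-l}+1/n)$. Let $\bar Y_l$ be the average of
$$n_l=\big\lceil K4^K(4^{-l}+1/n)\big\rceil$$
such samples, all drawn independently. Return
$$\hat H=mJ(T)-\frac A2\sum_{l=1}^K\bar Y_l .$$
The sum has mean $\mathbb EY^{(K)}$ and variance at most $C4^{-K}n^2$. Lemmas 3 and 4 therefore give
$$\|\hat H-H(p)\|_{L^2}\le CK2^{-K}n .$$

By (7), a sample at level $l$ takes at most $C\chi K^24^l$ calls, where $\chi=\sup_{t\ge\eta_*}(1+t)/(\lambda+t)$. We have $\chi=1$ for Gaussian noise and $\chi=1+2^K$ for Gumbel noise. The total number of calls is at most
$$C\chi K^44^K\big(1+4^K/n\big).$$
The smallest $K$ that gives error at most $\epsilon n$ has $2^K=O(\epsilon^{-1}\log(1/\epsilon))$. ∎

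Taking $\epsilon$ of order $1/n$ gives the entropy within a constant, using $\tilde O(n^3)$ calls for Gaussian noise and $\tilde O(n^4)$ for Gumbel noise.

The construction is also a tightening scheme. The inequality $\mathbb EY_\eta\ge\mathbb EY$ uses only that $z,z'$ are independent runs of one procedure that sees $(x,y,t)$. Consequently,
$$H(p)\ge mJ(T)-\eta_*m-\frac A2\,\mathbb EY_\eta$$
remains valid if the perceptron is stopped early or its step size is tuned.

The entropy also bounds the error of a perturb-max model as a Gibbs sampler, through an identity of Balog et al. [23, Proposition 11].

**Corollary 1.** *Let $p_{\rm G}=e^\theta/Z(\theta)$ be the Gibbs distribution. Under Gumbel perturbations, $\mathrm{KL}(p\,\|\,p_{\rm G})\le U(p)-H(p)$, and the right side can be estimated with the accuracy and cost of Theorem 1.*

*Proof:* We have $\mathrm{KL}(p\,\|\,p_{\rm G})=\log Z(\theta)-\mathbb E\theta(x^\gamma)-H(p)$. Lemma 1 of [1] states that $\log Z(\theta)\le\mathbb E\theta(x^\gamma)+U(p)$. The variable defining $U(p)$ has second moment at most $Cn^2$, so $O(\epsilon^{-2})$ samples estimate it within $\epsilon n$. ∎

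### D. A lower bound

**Theorem 2.** *There are constants $c,\epsilon_0>0$ such that the following holds for either noise, for $\epsilon<\epsilon_0$ and $n\ge\epsilon^{-2}$. Suppose that an algorithm estimates $H(p)$ within $\epsilon n$ with probability at least $3/4$, for every potential function on $\{0,1\}^n$. Then it makes at least $c\,\epsilon^{-2}/\log^6(1/\epsilon)$ MAP calls in the worst case. This holds even if the calls also return optimal values.*

*Proof:* Put
$$b=\lceil2\log_2(1/\epsilon)\rceil,\qquad w=\lfloor n/(2b)\rfloor,\qquad s=\lfloor w/(16b^2)\rfloor .$$
For small $\epsilon$ we have $s\ge n/(128b^3)$. Form $b$ groups of $w$ variables and force each group to be constant. Their values form an address $u\in\{0,1\}^b$. Another $s$ variables form the payload, and the remaining variables are fixed at zero.

The model depends on a hidden function $f:\{0,1\}^b\to\{0,1\}$. Write $\zeta_i=\gamma_{(i,1)}-\gamma_{(i,0)}$, and let $\sigma^2$ be its variance. If $f(u)=0$, the payload must be zero and the potential is $0$. If $f(u)=1$, the payload is free and the potential is $-s\,\mathbb E(\zeta_1)_+$.

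Up to a common constant, the best perturbed score at address $u$ is $\langle X,u\rangle+f(u)\Xi$. Here $X_j$ is the sum of the $\zeta_i$ in group $j$, and $\Xi$ is the sum of $(\zeta_i)_+-\mathbb E(\zeta_i)_+$ over the payload. Let $P(f)$ be the probability that the winning address has $f=1$. We claim that
$$sP(f)\log2\le H(p)\le(sP(f)+b)\log2 .\tag{10}$$
Indeed, a free payload equals the sign pattern of its $\zeta_i$. That pattern has entropy $s\log2$. Conditioning on the winning address lowers this entropy, on average, by at most the entropy of the address. The chain rule gives (10).

Draw the values of $f$ independently, with mean either $\frac12+\delta$ or $\frac12-\delta$. Take $\delta=C_1b^3\epsilon$ for a large constant $C_1$, and take $\epsilon$ small enough that $\delta\le1/4$. For fixed noise, the event that the winner has $f=1$ is increasing in $f$. When $|\Xi|<\min_j|X_j|$, the winner does not depend on $f$.

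Each $X_j$ is log-concave, so its density is at most the reciprocal $1/(\sigma\sqrt w)$ of its standard deviation. Since $\Xi$ is independent of $X$ and $\mathbb E|\Xi|\le\sigma\sqrt s$,
$$\mathbb P\big(|\Xi|\ge\min_j|X_j|\big)\le2b\sqrt{s/w}\le\tfrac12 .$$
The means of $P(f)$ under the two laws therefore differ by at least $\delta$.

Lemma 7 in the Appendix gives $\operatorname{Var}P(f)\le128\epsilon^2$ under each law. For large $C_1$, the value $P(f)$ is thus within $\delta/4$ of its mean with probability at least $0.99$. By (10), the two typical ranges of $H(p)$ are separated by at least $(\delta s/2-b)\log2>2\epsilon n$. The algorithm distinguishes the two laws with probability at least $0.74$.

To simulate a MAP call, list the addresses in decreasing order of their linear score. Read $f$ along this list until both values have appeared or the list ends. The best address of each kind determines the answer and its value. Except at the head of the list, each previously unread bit ends the scan with probability at least $1/4$. A call therefore reads at most five new bits in expectation.

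By the chain rule, the relative entropy between the two transcripts of $N$ calls is at most $CN\delta^2$. Pinsker's inequality then gives $N\ge c/\delta^2$. ∎

## V. Likelihood and learning

In this section the noise is Gumbel and
$$\theta_w(x)=\sum_{\alpha\in\mathcal A}w_\alpha\phi_\alpha(x).$$
Each feature $\phi_\alpha$ takes values in $[0,1]$ and involves between one and $\Delta$ variables. Each variable occurs in at most $\Delta$ features, so $|\mathcal A|\le\Delta n$. The parameter lies in a nonempty closed convex set $\mathcal W\subseteq[-B,B]^{\mathcal A}$ onto which we can project, and a MAP solver is available for each $w\in\mathcal W$. Constants may now depend on $k,\Delta,B$.

Write $\ell(w,x)=-\log p(x;w)$. This function is convex in $w$ by Prékopa's theorem, as observed in [5].

### A. Approximate gradients of the log-likelihood

For these models, Lemma 1 improves from a bound on the sum to a bound for every assignment. Put $c_0=e^{-B\Delta}/k$ and
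$$\beta=\big(L+\Delta^2\log(1/c_0)\big)/\eta .$$

**Lemma 5.** *For every $w\in\mathcal W$ and $x\in\mathcal X$, we have $p_\beta(x)\le e^{C\eta n}p(x)$. Moreover, conditioning $\rho$ on $K_x$ increases the marginal density of each block by a factor of at most $1/c_0$.*

*Proof:* Let $F_i$ be the event that $\gamma_{(i,x_i)}\ge\gamma_{(i,a)}+B\Delta$ for all $a\ne x_i$. By the Gumbel-max formula, $\mathbb P(F_i)\ge c_0$. Changing one label changes $\theta_w$ by at most $B\Delta$. Hence, on $F_i$, resetting label $i$ to $x_i$ never lowers a perturbed score.

Fix the noise outside block $i$. If the resulting section of $K_x$ is nonempty, then $x$ is optimal among assignments with label $x_i$ at $i$. The section then contains $F_i$. So every nonempty section has probability at least $c_0$, which proves the second claim.

Replacing the Gumbel density by its softened version in one block adds mass at most $(1+\eta)^k-1\le C\eta$. The bound on sections lets us make these replacements one block at a time, which gives
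$$\int_{K_x}\tilde\rho\le(1+C\eta/c_0)^n\,p(x).\tag{11}$$

Next let $x$ and $x'$ differ only at $i$. Let $\mathcal N$ consist of $i$ and the variables that share a feature with it, so $|\mathcal N|\le\Delta^2$. Consider the event that $x$ is optimal among assignments agreeing with it on $\mathcal N$. This event depends only on the noise outside $\mathcal N$, and it is the same event for $x'$. Its probability is therefore at least $p(x')$. Together with $\bigcap_{j\in\mathcal N}F_j$, it makes $x$ optimal. Thus $p(x)\ge c_0^{\Delta^2}p(x')$, and for arbitrary assignments
$$p(x')\le c_0^{-\Delta^2d(x,x')}\,p(x).\tag{12}$$

For Gumbel noise $\tilde Q'\le1$, so $\tilde\rho(z-\eta e_x)\le e^{\eta n}\tilde\rho(z)$. Now (3), (11) and (12) give
$$p_\beta(x)\le e^{C\eta n}\sum_{x'}p(x')e^{-\beta\eta d(x,x')}\le e^{C\eta n}(1+ke^{-L})^n\,p(x).$$
Since $e^{-L}\le\eta$, the first claim follows. ∎

Run Algorithm 1 for $\theta_w$ with
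$$V(z)=\sum_a\tilde Q(z_a),\qquad z_0=0,\qquad h=\frac\eta{8\beta},\qquad N=\Big\lceil\frac1{\eta h}\Big\rceil=O(L\eta^{-3}),$$
and form the averaged perceptron update
$$v(w,x)=\frac\beta N\sum_{j=0}^{N-1}\big(\phi(\hat x_j)-\phi(x)\big).$$

**Lemma 6.** *For all $w,w'\in\mathcal W$ and $x\in\mathcal X$,*
$$\ell(w',x)\ge\ell(w,x)+\langle\mathbb Ev(w,x),\,w'-w\rangle-C\eta n,\qquad\mathbb E\|v(w,x)\|^2\le Cn .$$

*Proof:* Apply Lemma 2 with $\kappa=0$, $\Lambda=L$ and $\theta'=\theta_{w'}$. Let $\gamma^*$ have density $\rho$ conditioned on the cell of $x$ under $\theta'$. By Lemma 5, both $\mathbb E\|\gamma^*\|^2$ and $G^2$ are at most $Cn$. Since $r=\eta/4$, we obtain $a_0\le Cn$ and $\mathcal E\le C\eta n$. Using $\tilde Q\le Q$ and Lemma 5 again,
$$R\le\log p_\beta(x;w)-\log p(x;w')\le\ell(w',x)-\ell(w,x)+C\eta n .$$
Here $D_j=\langle w'-w,\phi(\hat x_j)-\phi(x)\rangle$. Summing (5) over $j$ and dividing by $2hN\ge2/\eta$ proves the first claim.

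Taking $w'=w$ in the same sum gives $a_N\le Cn$, and hence $\mathbb E\|z_N\|^2\le Cn$. Let $f_i$ be the fraction of steps at which $\hat x_j$ disagrees with $x$ at variable $i$. Sum the updates of coordinate $(i,x_i)$ and use $\tilde Q'\le1$. This gives
$$\beta f_i\le1+\frac{|(z_N)_{(i,x_i)}|+|\Gamma_i|}{hN},$$
where $\Gamma_i$ is centered Gaussian with variance $2hN$. Thus $\mathbb E\sum_i(\beta f_i)^2\le Cn$.

Finally, $|v_\alpha|$ is at most the sum of $\beta f_i$ over the variables of feature $\alpha$. Cauchy–Schwarz gives $\|v\|^2\le\Delta^2\sum_i(\beta f_i)^2$. ∎

### B. Maximum likelihood

**Theorem 3** (Agnostic maximum likelihood). *Let $\mathcal D$ be any distribution on $\mathcal X$, and let $0<\epsilon\le1/2$. Using $O(\epsilon^{-2})$ independent examples from $\mathcal D$ and $\tilde O(\epsilon^{-5})$ MAP calls in total, one can find $\hat w\in\mathcal W$ with*
$$\mathbb E\,\mathrm{KL}\big(\mathcal D\,\|\,p(\cdot\,;\hat w)\big)\le\min_{w\in\mathcal W}\mathrm{KL}\big(\mathcal D\,\|\,p(\cdot\,;w)\big)+\epsilon n .$$
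*Neither bound depends on the number of variables or parameters.*

*Proof:* Put $\mathcal L(w)=\mathbb E_{x\sim\mathcal D}\,\ell(w,x)$, which differs from the relative entropy by a constant. Let $w^*$ minimize it. Start from any $w_1\in\mathcal W$. For $s=1,\dots,K=\lceil\eta^{-2}\rceil$, draw a fresh example $x^{(s)}$, and let $w_{s+1}$ be the projection of $w_s-\eta\,v(w_s,x^{(s)})$ onto $\mathcal W$. Lemma 6 gives
$$\mathbb E\|w_{s+1}-w^*\|^2\le\mathbb E\|w_s-w^*\|^2-2\eta\,\mathbb E[\mathcal L(w_s)-\mathcal L(w^*)]+C\eta^2n .$$
Sum over $s$ and use $\|w_1-w^*\|^2\le4B^2\Delta n$. By convexity, the average $\hat w$ of $w_1,\dots,w_K$ satisfies $\mathbb E\mathcal L(\hat w)\le\mathcal L(w^*)+C\eta n$. Take $\eta$ to be a small constant multiple of $\epsilon$. ∎

When $\mathcal D$ is an empirical distribution, the theorem maximizes the training likelihood. The same gradients also evaluate the likelihood.

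**Corollary 2.** *For every $w\in\mathcal W$ and every assignment $x$, the value $\log p(x;w)$ can be estimated with root mean square error $\epsilon n$ using $\tilde O(\epsilon^{-8})$ MAP calls.*

*Proof:* A solver for $\theta_w$ also solves its nonnegative multiples, so we may use the parameters $w_j=jw/K$ for $0\le j\le K$. We know $\ell(0,x)=\log|\mathcal X|$. Put $\tau_j=\langle\mathbb Ev(w_j,x),w\rangle$, so that $|\tau_j|\le Cn$. Applying Lemma 6 in both directions gives
$$\frac{\tau_j}K-C\eta n\le\ell(w_{j+1},x)-\ell(w_j,x)\le\frac{\tau_{j+1}}K+C\eta n .$$
Take $\eta=K^{-2}$ with $K\ge2$. Then $\log|\mathcal X|+K^{-1}\sum_{j<K}\tau_j$ is within $Cn/K$ of $\ell(w,x)$. Estimating each $\tau_j$ by $K$ independent runs adds variance at most $Cn^2/K^2$. The total is $O(K^8\log K)$ calls, and $K=O(1/\epsilon)$ suffices. ∎

## VI. Conclusions

A MAP solver does more than sample from a perturb-max model. It determines the entropy per variable, for every potential function, in a number of calls that depends only on the accuracy and the number of labels. For sparse models it also evaluates and maximizes the likelihood per variable at a cost in calls that is independent of the dimension.

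Several questions remain. For Gumbel noise the optimal exponent for entropy estimation lies between two and three, and our upper bound loses a factor because the Gumbel density is not strongly log-concave. We have not tried to optimize the exponents for learning and likelihood, and we have not evaluated the algorithms empirically. Finally, our arguments use complete assignments. A partial observation corresponds to a union of cells, which need not be convex, so models with hidden variables will require another idea.

## Appendix: Proof details for Theorem 2

**Lemma 7.** *In the proof of Theorem 2, $\operatorname{Var}P(f)\le128\cdot2^{-b}\le128\epsilon^2$ under either law of $f$.*

*Proof:* Let $\pi_f(u)$ be the probability, over the noise, that address $u$ wins. Let $f'$ be obtained from $f$ by resampling $f(u)$. If $u$ wins under neither function, then the winner and its value of $f$ are unchanged. Hence $|P(f)-P(f')|\le\pi_f(u)+\pi_{f'}(u)$. The Efron–Stein inequality gives
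$$\operatorname{Var}P(f)\le2\sum_u\mathbb E\,\pi_f(u)^2 .$$

Rank the addresses in decreasing order of $\langle X,u\rangle$. The coordinates of $X$ are independent, continuous and symmetric, so the rank of a fixed address is uniform on $\{1,\dots,2^b\}$. An address $u$ of rank $j$ can win only if all $j-1$ higher addresses have a value of $f$ different from $f(u)$.

Let $q_j(f)\in[0,1]$ be the probability of this last event, given $f$ and given that $u$ has rank $j$. Since $\delta\le1/4$, we have $\mathbb Eq_j^2\le\mathbb Eq_j\le(3/4)^{j-1}$. By Minkowski's inequality,
$$\|\pi_f(u)\|_{L^2}\le2^{-b}\sum_{j\ge1}(3/4)^{(j-1)/2}\le8\cdot2^{-b}.$$
Summing the squares over the $2^b$ addresses proves the lemma. ∎
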